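# A Sharp Coalition Threshold for Rational Fair Consensus in the Uniform PULL Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *rational fair consensus*, $n$ selfish agents must agree on the initial color of a uniformly random non-faulty agent, and no coalition should be able to benefit all its members by deviating. Clementi, Gualà, Proietti and Scornavacca solved this problem on the complete graph in $O(\log n)$ synchronous GOSSIP rounds, for coalitions of size $o(n/\log n)$.

We determine how large the coalition can be when every honest agent pulls from a fresh random agent in every round (*uniform PULL*). Coalitions are computationally unbounded, choose their own calls, and share information between rounds. Suppose that at most $\tau n$ agents collude, at least $\eta n$ are honest, and the others are permanently faulty.

- If $\tau<\eta e^{\eta}$, then $O(\log n)$ rounds and $O(\log^2 n)$-bit messages suffice, with error $n^{-c}$ for any constant $c$.
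- If $\tau>\eta e^{\eta}$, every uniform PULL protocol for $n$ colors with error at most $n^{-c_0}$ needs $\Omega(n)$ rounds, whatever its message size. Here $c_0$ is an absolute constant.

Without faults, the threshold is $0.5989\ldots n$. If pushes to fresh random agents are also allowed, the same lower bound holds from $0.674\,n$ on.

## 1 Introduction

A protocol for selfish agents is useful only if they prefer to follow it. In fair consensus, each color should win with probability equal to the fraction of active agents that support it, while each agent wants its own color to win. A protocol is a *strong equilibrium* for a given coalition size if no coalition of at most that size has a deviation that benefits all its members.

With all-to-all communication, the tolerable coalition size depends on timing. Abraham, Dolev and Halpern [1] obtain fair leader election against $n-1$ agents in synchronous complete networks. In asynchronous ones, without cryptography, the threshold is $n/2$ [1, 16]. Rational agents together with crashes are studied in [2, 10].

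Clementi, Gualà, Proietti and Scornavacca [7] brought the problem to the GOSSIP model, where each agent makes one push or pull per round. Their protocol takes $O(\log n)$ rounds, uses $O(\log^2n)$-bit messages and memory, and survives any constant fraction of permanent faults. It tolerates $o(n/\log n)$ colluders. This limit arises because their proof needs many honest agents whom the coalition never pulls.

Related work tolerates larger coalitions by using stronger primitives. With broadcast and commitments, a tournament elects a leader fairly in $O(\log n)$ rounds against any coalition [6], so the round lower bounds in that setting [13] are at most logarithmic. Bartusek et al. [4] give secure computation with abort in which each party has $\tilde O(n/h)$ peers, where $h$ parties are honest. They use lattice assumptions, a common random string and chosen partners. These results leave open what random contacts alone can achieve.

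**Our contribution.** We study *uniform* protocols, in which honest agents draw a fresh random partner in each round, as in the random phone call model [11]. For uniform PULL we find the exact threshold. Let $\tau$ bound the colluding fraction from above and $\eta$ the honest fraction from below.

- For $\tau<\eta e^\eta$, we give a uniform PULL protocol with the time, message size and memory of [7] (Theorems 3 and 6). It tolerates a linear coalition under any constant fraction of faults, and $0.598\,n$ colluders when there are no faults.
- For $\tau>\eta e^\eta$, every uniform PULL protocol needs at least $n/40$ rounds. For $\tau(1-\eta)>\eta e^\eta$, so does every uniform push/pull protocol (Theorem 8).

The lower bound assumes at least $n$ colors, error at most $n^{-c_0}$, and computationally unbounded coalitions that choose their calls and confer between rounds. It holds for every constant failure penalty. It does not cover protocols that choose their partners or fix them in advance, as the voting phase of [7] does.

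The constant has a simple meaning. In one round, the honest agents hear from all but $\tau e^{-\eta}n$ colluders. Fast protocols exist when this unheard group is smaller than the honest group.

The protocol combines known tools: a self-nominated committee as in [4], polynomial secret sharing [8, 15], cancelling masks [5, 9], a pull version of Push-Sum [12], and the coherence test of [7]. Its new step uses one round of random pulls in place of the simultaneous all-to-all exchange of [1].

The lower bound starts from a familiar two-party idea, namely that a party can redraw whatever it has not yet revealed (compare the martingales of [3]). We use it to show that *every* equilibrium against a majority assigns additive *stakes* to the agents, much as a tournament does. Above the threshold, the sum of the squared stakes grows by $O(1/n)$ per round in expectation, yet it has to grow from $O(1/n)$ to about $1$.

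## 2 Preliminaries

The agents have labels in $[n]$, know $n$, and communicate in synchronous rounds over a complete network of private channels. An adversary fixes the set $A$ of *active* agents, and we write $N=|A|$. The other agents are faulty and always silent. Each $u\in A$ has a private random tape and a private color $c_u\in\Sigma$. For message bounds, a color takes $O(\log n)$ bits.

In a round, an agent may push to or pull from one agent, and both ends learn each other's label. A pull request has no content. An honest reply is determined by the caller's label and by the callee's state, including its tape, at the start of the round.

A protocol is *uniform* if in every round each agent $u$ draws its callee $g(u)$ uniformly from $[n]$, independently of everything else so far. Depending on its state and on $g(u)$, it then pushes, pulls or stays silent. The protocol is *uniform PULL* if all agents always pull.

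After the last round each active agent outputs a color or $\bot$. The *outcome* is the common output if there is one, and $\bot$ otherwise.

**Non-cooperative setting.** As in [7], agent $u$ has utility $1$ if the outcome is $c_u$, utility $-\chi$ if it is $\bot$, and $0$ otherwise. Here $\chi\ge0$ is a constant.

A coalition $C\subseteq A$ is fixed before the execution. Its members are computationally unbounded, may lie about their colors, may choose whom to call, and may pool their information between rounds. Replies are simultaneous: the coalition's replies may depend on the requests of the current round, but not on the honest replies of that round.

**Definition 1.** Let $\tau,\eta>0$ be constants with $\tau+\eta\le1$. A protocol is a *$(\tau,\eta)$-equilibrium with error $\varepsilon$* if the following hold for all color configurations and all $C\subseteq A$ with $|C|\le\tau n$ and $|A\setminus C|\ge\eta n$.

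1. If nobody deviates, the outcome is within total variation distance $\varepsilon$ of the color of a uniform agent of $A$.
2. If $C\neq\emptyset$, every deviation of $C$ leaves some member whose expected utility increases by at most $\varepsilon$.

We use additive error, as in [16], whereas [7] conditions on good events. For small errors the two forms agree up to polynomial factors. Discarding an event of probability $\varepsilon$ moves an expected utility by at most $(1+\chi)\varepsilon$. Conversely, for $\varepsilon\le n^{-3}$, a member's gain is cancelled by discarding, from the cooperative executions, the failures and up to $4n\varepsilon$ of the probability on which that member loses.

Throughout, $n$ is sufficiently large.

## 3 An Efficient Protocol Below the Threshold

Assume $\tau<\eta e^\eta$ and fix $c>0$. Choose a constant $\delta>0$ with
$$(\tau+4\delta)e^{-\eta}+\delta\le\eta-3\delta. \tag{1}$$
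Let $p$ be a prime with $n^{c+3}<p<4n^{c+3}$. For a large constant $\gamma$, put
$$m=\lceil\gamma\log n\rceil,\qquad s=\lceil(\eta-3\delta)m\rceil,\qquad \ell=\lceil\delta m\rceil .$$
Then $s+\ell\le(\eta-\delta)m$. In this section, *w.h.p.* means with probability $1-O(n^{-c-1})$, once $\gamma$ is large enough.

For $K\subseteq[n]$ and $x\in\mathbb F_p^K$, define $P_k(x)=\sum_{u\in K}x_uu^k$. By the Vandermonde determinant:

**(V)** If all but $j$ coordinates of $x$ are fixed, the map from the remaining coordinates to $(P_0(x),\dots,P_{j-1}(x))$ is a bijection.

**Informal description of the protocol.** A committee $K$ holds a secret vector $x$. The first $s$ sums $P_k(x)$ are computed privately and published. The next $\ell$ sums name the leader, and they stay hidden because the coalition misses at least $s+\ell$ coordinates. In a single round, the honest agents then pull all but at most $s$ of the coalition's coordinates. The published sums determine the rest. Thus the coalition is committed by the time it learns the result.

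**Algorithm 1 (Protocol $\mathcal P$, agent $u$).** The agent pulls from a uniform agent in every round. Malformed replies count as missing. An agent that *aborts* keeps participating but outputs $\bot$.

1. **Nomination** ($m$ rounds). Start with $K_u=\{u\}$ with probability $m/n$, and with $K_u=\emptyset$ otherwise. Reply with $K_u$, and add all received labels to it. Remember the callees that do not answer. Let $a_u$ count the answered pulls, including self-calls. At the end, abort if $|K_u|>a_u+2\delta m$.

2. **Masking** ($m$ rounds). If $u\in K_u$, draw a uniform $x_u\in\mathbb F_p$ and set $y_u=x_u(1,u,\dots,u^{s-1})$. Otherwise set $y_u=0$. Answer each request with a fresh uniform vector of $\mathbb F_p^s$ and subtract it from $y_u$. Add each received vector to $y_u$.

3. **Summation** ($2m$ rounds). Regard $y_u$ as an integer vector in $[0,p)^s$. Set $w_u=1$ if $u=\min K_u$, and $w_u=0$ otherwise. For $m$ rounds, send each caller half of the start-of-round pair $(y_u,w_u)$, subtract everything sent, and add the pair received. Arithmetic is exact, and values may become negative. Then, if $w_u\ge1/n$, let $\sigma_u$ be $y_u/w_u$ rounded to the nearest integer vector and reduced mod $p$. For $m$ more rounds, reply with $\sigma_u$. An agent without a value adopts the first one it receives.

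4. **Opening** ($m$ rounds). Keep a table indexed by $K_u$, initially containing only the entry $x_u$, if $u\in K_u$. Reply with the table and copy received entries into empty positions. Never overwrite an entry. *In the first round, abort if the callee $v$ lies in $K_u$ and does not supply an entry for $v$.* At the end, abort unless the table is complete and its sums $(P_0,\dots,P_{s-1})$ equal $\sigma_u$.

5. **Election** ($m$ rounds). From the table compute $L_k=1+(P_{s+k-1}\bmod n)$ for $k\in[\ell]$. If $u$ occurs in this list, start with the pair $(k,c_u)$, where $k$ is its first position. Reply with the current pair. Adopt a received pair only if no pair is held or its index is smaller. At the end, abort if no pair is held, or if the final index names an agent that failed to answer $u$ during Nomination.

6. **Coherence** ($m$ rounds). Reply with $K_u$, the table and the pair. Abort on receiving a different triple. Finally, unless aborted, output the color in the pair.

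### 3.1 Analysis in the cooperative setting

**Lemma 2.** *Suppose that $N\ge\eta n$, nobody deviates, and all agents hold the same nonempty set $K$. Then, w.h.p., Summation gives every agent the sum of the vectors $y_u$ mod $p$, using numbers of $O(\log n)$ bits.*

*Proof.* Fix a coordinate, let $Y$ be its initial sum, and put $z_u=y_u-Yw_u$, with $z_u=0$ for faulty $u$. The identities $\sum z_u=0$ and $\sum w_u=1$ are preserved. If an active agent $u$ has $k_u$ callers, counting a self-call, its new value is
$$z'_u=(1-k_u/2)z_u+z_{g(u)}/2 .$$
With $a=N/n$, we have
$$\mathbf E(1-k_u/2)^2\le(1-a/2)^2+a/4,\qquad \mathbf E z_{g(u)}^2=\|z\|_2^2/n,\qquad \mathbf E[(1-k_u/2)z_{g(u)}]=-\frac{z_u}{2n}.$$
Hence
$$\mathbf E\|z'\|_2^2\le(1-a/2+a^2/4)\|z\|_2^2\le(1-\eta/4)\|z\|_2^2.$$

Initially $\|z\|_2\le2np$. By Markov's inequality, after $m$ rounds all $|z_u|<1/(2n)$, w.h.p. Every agent with $w_u\ge1/n$ then rounds to $Y$. Such an agent exists, and its value spreads by Lemma 7 below.

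Denominators divide $2^m$. The expected $\ell_1$ norms of $y$ and $w$ at most double in each round, so all numbers have $O(m)$ bits, w.h.p. ∎

**Theorem 3.** *If $N\ge\eta n$ and nobody deviates, the outcome of $\mathcal P$ is within distance $O(n^{-c-1})$ of the color of a uniform active agent. The protocol takes $7m=O(\log n)$ rounds and, w.h.p., uses messages and local memory of $O(\log^2n)$ bits.*

*Proof.* By Chernoff bounds, the number of nominees and all the counts $a_u$ are within $\delta m$ of $Nm/n$, w.h.p. By Lemma 7, every agent learns the set $K$ of nominees, and nobody aborts in Nomination. Since $|K|\ge s+\ell$, (V) shows that $(P_s(x),\dots,P_{s+\ell-1}(x))$ is uniform.

Whenever this vector is uniform, the list $L$ is within distance $\ell n/p$ of uniform on $[n]^\ell$. Its first active entry therefore exists and is uniform on $A$, up to an error
$$\ell n/p+(1-\eta)^\ell=O(n^{-c-1}). \tag{2}$$
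By Lemmas 2 and 7, w.h.p. all agents obtain the correct sums, the full table and that entry's color, and all tests pass. Messages and states consist of $O(m)$ numbers of $O(\log n)$ bits, with requests handled one at a time. ∎

### 3.2 Analysis in the presence of rational agents

Fix $A$ and $C$ as in Definition 1, and fix a deviation of $C$. Let $H=A\setminus C$. We say that Nomination *succeeds* if no agent of $H$ aborts in it and all of them end with the same set $K$.

**Definition 4.** An execution is *good* if the following hold.

1. At least $(|H|/n-\delta)m$ agents of $H$ nominate themselves, and $a_u\le(N/n+\delta)m$ for all $u\in H$.
2. The calls within $H$ during Masking form a connected graph on $H$, and so do those during Coherence.
3. Every faulty agent is called by an agent of $H$ during Nomination.
4. If Nomination succeeds, then $|U|\le s$, where $U$ is the set of agents of $K\setminus H$ that receive no call from $H$ in the first round of Opening.

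**Lemma 5.** *The execution is good, w.h.p.*

*Proof.* Property 1 follows from Chernoff bounds, since only calls into $A$ can be answered. Property 2 follows from Lemma 7. Property 3 fails with probability at most $ne^{-\eta m}$.

Suppose that Property 1 holds and Nomination succeeds. Every honest nominee belongs to $K$, so
$$|K\setminus H|\le(N/n+3\delta)m-(|H|/n-\delta)m\le(\tau+4\delta)m .$$
The honest calls in Opening are independent of Nomination. Any $j$ given agents are all missed in its first round with probability $(1-j/n)^{|H|}\le e^{-\eta j}$. Hence, for $\lambda\ge0$,
$$\mathbf E(1+\lambda)^{|U|}\le(1+\lambda e^{-\eta})^{|K\setminus H|}.$$
The binomial Chernoff bound therefore applies to $|U|$, and (1) gives Property 4. ∎

**Theorem 6.** *If $\tau<\eta e^\eta$, then for all constants $c>0$ and $\chi\geq 0$, the uniform PULL protocol $\mathcal P$ (with $\gamma$ large enough) is a $(\tau,\eta)$-equilibrium with error $n^{-c}$.*

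*Proof.* Condition on the coalition's coins, the honest nominations, and all honest calls. These determine the Nomination phase and whether the execution is good. The honest secrets and masks remain independent and uniform.

Assume that the execution is good. By Property 2, the outcome is $\bot$ unless all honest agents end with the same triple. In particular, it is $\bot$ if Nomination does not succeed, so assume that it does.

Let $\sigma$ be the value held by the least honest agent after Summation, or $0$ if it holds none. Define $x^*\in\mathbb F_p^K$ as follows.

- On $K\cap H$, take the true secrets.
- For $v\in K\setminus(H\cup U)$, take the entry for $v$ that $v$ gives to its least honest caller in the first round of Opening, or $0$ if it gives none.
- On $U$, take the unique values for which the first $|U|$ sums $P_k(x^*)$ agree with $\sigma$. They exist by (V) and Property 4.

**Claim 1.** *The vector $(P_s(x^*),\dots,P_{s+\ell-1}(x^*))$ is uniform.*

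Fix $z\in\mathbb F_p^\ell$. Since $|K\cap H|\ge s+\ell$, (V) gives a vector $\Delta$ supported on $K\cap H$ whose first $s$ sums vanish and whose next $\ell$ sums equal $z$. Add $\Delta$ to the honest secrets. The resulting changes in the initial vectors $y_u$ sum to zero. We can therefore cancel them by adding fixed vectors to the masks along a spanning tree of the honest Masking graph.

This translation preserves the distribution of secrets and masks. It changes no mask seen by the coalition and no vector $y_u$ at the end of Masking. So it changes neither Summation nor the coalition's replies in the first round of Opening. As the first $s$ sums of $\Delta$ vanish, it replaces $x^*$ by $x^*+\Delta$. The law of the vector in the claim is thus invariant under every translation $z$, which proves the claim.

**Claim 2.** *If the first active entry $v=L_k$ of the list computed from $x^*$ is honest, the outcome is $c_v$ or $\bot$.*

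Suppose that the outcome is not $\bot$. Entries are never overwritten, so the common table agrees with $x^*$ outside $U$. It passes the test against $\sigma$, so it equals $x^*$. Agent $v$ therefore starts Election with $(k,c_v)$. The common final pair is either this one or has a smaller index. A smaller index names a faulty agent, which causes an abort by Property 3. This proves the claim.

Let $\Sigma(C)$ be the set of colors supported in $C$, and let $N_b$ count the active supporters of color $b$. Every active agent whose color lies outside $\Sigma(C)$ is honest. The two claims, (2) and Lemma 5 give
$$\sum_{b\in\Sigma(C)}\Pr[\text{the outcome is }b]\le\sum_{b\in\Sigma(C)}\frac{N_b}{N}+O(n^{-c-1}).$$
So some $b\in\Sigma(C)$ wins with probability at most $N_b/N+O(n^{-c-1})$. By Theorem 3, a member supporting $b$ has expected utility at least $N_b/N-O(n^{-c-1})$ when nobody deviates. ∎

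### 3.3 A useful probability bound

The following rumor-spreading bound is standard (see [11]). We include a proof for the form that we need.

**Lemma 7.** *Let $b\ge\eta n$ agents pull uniformly from $[n]$ and relay an item initially held by one of them. After $m$ rounds, it has reached all of them through calls among themselves, except with probability $n^2e^{-\Omega(m)}$.*

*Proof.* With $i$ informed agents, let $\phi=(b-i)/i$. This quantity never increases. If $i\ge b/2$, one round multiplies it by at most $1-\eta/2$ in expectation. Otherwise, the number of newly informed agents is binomial with mean at least $\eta i/2$. By the Paley–Zygmund inequality, it is at least $\eta i/4$ with probability at least $\eta/12$. In both cases $\mathbf E\phi$ shrinks by a constant factor. Initially $\phi\le n$, and $\phi\ge1/n$ until everyone is informed. ∎

## 4 A Linear Lower Bound Above the Threshold

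**Theorem 8.** *There is an absolute constant $c_0$ with the following property. Let $|\Sigma|\ge n$, let $\chi\ge0$ be a constant, and let $n$ be sufficiently large. Consider an $R$-round uniform protocol that is a $(\tau,\eta)$-equilibrium with error $n^{-c_0}$. Then $R\ge n/40$ in each of the following cases:*

*(a) the protocol is uniform PULL and $\tau>\eta e^\eta$;*

*(b) $\tau(1-\eta)>\eta e^\eta$.*

*Message size and memory are unrestricted. If $\tau+\eta=1$, it suffices that Definition 1 holds without faults.*

Fix such a protocol, and suppose that $R<n/40$. Put $h=\lceil\eta n\rceil$ and $t=\lfloor\tau n\rfloor$. Take $N=h+t$ active agents, and give agent $u$ the color $u$. Let $W$ be the outcome, with $W=\bot$ if it is not in $A$. Unless a deviation is named, probabilities refer to the cooperative execution.

Call $S\subseteq A$ *balanced* if $h\le|S|\le t$. Then both $S$ and $\bar S=A\setminus S$ are admissible coalitions. Since $\tau>\eta$, a uniform subset of $A$ is balanced except with exponentially small probability. Put $k_0=\lfloor N/2\rfloor$.

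**Negligible errors.** Let $\varepsilon=n^{-c_0}$. We write $Y\approx Z$ if $\mathbf E|Y-Z|=O(n^\kappa\varepsilon^{1/\kappa})$ for an absolute constant $\kappa$, independent of $c_0$. We write $Y\lesssim Z$ if $(Y-Z)^+\approx0$. The expectation includes any auxiliary random choices.

All our variables are bounded by $n^{O(1)}$. So these relations are preserved by products of two variables, sums of $n^{O(1)}$ terms, conditional expectations, and changes of measure with density $n^{O(1)}$. Moreover, $\mathbf EY^2\approx0$ implies $Y\approx0$. Every exponent $O(1)$ below is absolute, and we choose $c_0$ last.

### 4.1 Every equilibrium has stakes

The *state* of an agent comprises its tape and its whole history. Let $\xi_S$ consist of the tapes of the agents in $S$ and their callees in *all* $R$ rounds. Let $\pi_r(S)$ be the record of all communication between $S$ and $\bar S$ in the first $r$ rounds. Define
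$$V_r(S)=(\xi_S,\pi_r(S)),\qquad X_r(S)=\Pr[W\in S\mid\pi_r(S)].$$
The view $V_r(S)$ determines the states of $S$ after round $r$. These states determine $\pi_r(S')$ for every $S'\subseteq S$.

A given transcript occurs exactly when $\xi_S$ and $\xi_{\bar S}$ are each consistent with it. Hence they are independent given $\pi_r(S)$. Note also that $X_r(S)+X_r(\bar S)\approx1$.

**Lemma 9.** *For every balanced $S$ and every $r$,*
$$\Pr[W\in S\mid V_r(S)]\approx X_r(S)\approx\Pr[W\in S\mid V_r(\bar S)].$$

*Proof.* Put $k=|S|$, $Y=\Pr[W\in S\mid V_r(S)]$ and $\Delta=\frac12\mathbf E|Y-X_r(S)|$.

Consider the following deviation $D$. The coalition $S$ draws $\xi_S$ in advance and follows the protocol for $r$ rounds. It then draws a second sample $\xi'_S$ from the conditional law given $\pi_r(S)$, with corresponding value $Y'$. If $Y'>Y$, it continues as though it had used $\xi'_S$ from the start.

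By conditional independence, either sample together with $\xi_{\bar S}$ is distributed as a cooperative execution. So $D$ fails with probability at most $2\varepsilon$. If $p_u$ is the probability of outcome $u$ under $D$, then
$$P:=\sum_{u\in S}p_u=\mathbf E\max(Y,Y')=\mathbf EY+\tfrac12\mathbf E|Y-Y'|\ge k/N-\varepsilon+\Delta .$$

If $P<k/N$, then $\Delta<\varepsilon$. Otherwise the coalition can share its gain among all its members. Put $\lambda=1-1/N+P/k\ge1$. With probability $1/N$, the coalition plays $D$. For each $u\in S$, with probability $(\lambda-p_u)/k$, all members follow the protocol while pretending to support $u$. These probabilities sum to $1$.

By fairness, pretending to support $u$ yields outcome $u$ with probability at least $k/N-\varepsilon$. Under the mixture, each $u\in S$ therefore wins with probability at least $\lambda/N-\varepsilon$. Every member gains at least
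$$\frac{\Delta-\varepsilon}{kN}-(2+2\chi)\varepsilon .$$
Definition 1 forces $\Delta=O(n^2\varepsilon)$. This proves the first relation. The second follows by applying the first to $\bar S$. ∎

Define the *stake* of agent $i$ after round $r$ by
$$d_i^{(r)}=2^{-N}\sum_{S\subseteq A}\big(X_r(S\cup i)-X_r(S\setminus i)\big).$$
It is a function of the execution up to round $r$. For a vector $d$, write $d(S)=\sum_{i\in S}d_i$.

**Lemma 10.** *For every $r$, we have $d^{(r)}_i\gtrsim0$ and $d^{(r)}(A)\approx1$. If $S$ is a uniform set of any given size in $[h,t]$, independent of the execution, then $X_r(S)\approx d^{(r)}(S)$.*

*Proof.* We omit $r$.

*Positivity.* Let $S,\{i\},B$ partition $A$, with $S$ and $B$ balanced. The pair $\Pi=(\pi(S),\pi(B))$ is determined by $V(\bar S)$, and also by $V(\bar B)$. Lemma 9 gives $X(S)\approx\Pr[W\in S\mid\Pi]$, and likewise for $B$. Thus
$$X(S\cup i)-X(S)\approx1-X(B)-X(S)\approx\Pr[W=i\mid\Pi]\ge0 .$$
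Averaging over $S$ gives $d_i\gtrsim0$.

*Second moments.* For uniform disjoint sets $S,B$ of sizes $a,b\ge h$, let $\Gamma(a,b)=\mathbf E[X(S)X(B)]/(ab)$. Since $V(\bar B)$ determines $X(S)$, Lemma 9 gives
$$\Gamma(a,b)\approx\frac{\mathbf E[X(S)\mathbf 1_{W\in B}]}{ab}=\frac{\mathbf E[X(S)\mathbf 1_{W\in\bar S}]}{a(N-a)} .$$
The right side does not depend on $b$, and $\Gamma$ is symmetric. Hence $\Gamma(a,b)\approx\Gamma(h,h)$.

Put $Y(S)=X(S)-|S|/N$ and $q=N^{-2}-\Gamma(h,h)$. Let $S_k$ consist of the first $k$ agents in a uniform ordering of $A$. Using $X(S_b)\approx1-X(\bar S_b)$, we obtain
$$\mathbf E[Y(S_a)Y(S_b)]\approx q\,a(N-b)\qquad(h\le a\le b\le t). \tag{3}$$

*Linearity near size $N/2$.* For each execution, expand $Y$ in the Fourier basis of the uniform cube of subsets of $A$ (see [14]). By (3), a squared increment $(Y(S_{a+1})-Y(S_a))^2$ between balanced sizes has mean $\approx q(N-1)$. Parseval's identity and the total influence formula give, for a uniform $S\subseteq A$,
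$$\sum_J\mathbf E\,\hat Y(J)^2=\mathbf E\,Y(S)^2\approx\frac{qN(N-1)}4,$$
$$\sum_J|J|\,\mathbf E\,\hat Y(J)^2=\frac14\sum_i\mathbf E\big(Y(S\cup i)-Y(S\setminus i)\big)^2\approx\frac{qN(N-1)}4 .$$
Also $\hat Y(\emptyset)\approx0$, because $Y(\bar S)\approx-Y(S)$. Subtracting the two displays shows that the levels $|J|\ge2$ carry negligible weight.

Put $f_i=d_i-1/N=2\hat Y(\{i\})$. We conclude that
$$Y(S)\approx f(S)-f(A)/2,\qquad\sum_i\mathbf Ef_i^2\approx qN(N-1). \tag{4}$$
The first relation survives conditioning on $|S|=k$ for $|k-k_0|\le1$. So the increments of $Y$ from $S_{k_0-1}$ to $S_{k_0}$ and from $S_{k_0}$ to $S_{k_0+1}$ are $\approx f_i$ and $\approx f_j$, for a uniform pair $i\ne j$. By (3), their product has mean $\approx-q$. Hence $\sum_{i\ne j}\mathbf Ef_if_j\approx-qN(N-1)$, and (4) gives $\mathbf Ef(A)^2\approx0$. Therefore $d(A)\approx1$ and $Y(S_{k_0})\approx f(S_{k_0})$.

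*Other sizes.* Let $k_0\le k\le t$. By (3) and (4), each of
$$\mathbf E\,Y(S_k)^2,\qquad \mathbf E[Y(S_k)f(S_k)]=\frac k{k_0}\mathbf E[Y(S_k)f(S_{k_0})],\qquad \mathbf Ef(S_k)^2\approx\frac{k(N-k)}{N(N-1)}\sum_i\mathbf Ef_i^2$$
is $\approx qk(N-k)$. Thus $\mathbf E(Y(S_k)-f(S_k))^2\approx0$. For $k<k_0$, take complements. ∎

### 4.2 How stakes move in one round

Fix $r<R$. Let $\omega$ consist of all tapes and the calls of the first $r$ rounds. Let $G=(g(u))_{u\in A}$ be the calls of round $r+1$, which are uniform and independent of $\omega$. Write $d=d^{(r)}$ and $d'(G)=d^{(r+1)}(\omega,G)$.

Let $G^{u\to x}$ be $G$ with $g(u)$ replaced by $x$. A call is *idle* if it goes to the caller itself or to a faulty agent. All idle choices of a call give the same transcripts $\pi_{r+1}$, and hence the same $d'$. Agent $i$ is *isolated* if $g(i)=i$ and nobody else calls $i$.

Relations proved for uniform $G$ remain valid for any law of $G$ that is independent of $\omega$ and has density $n^{O(1)}$. In particular, we may fix a constant number of calls and isolate a constant number of agents.

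**Lemma 11.** *There are functions $\beta_i,T_{uv},M_{uv}$ of $\omega$ alone, for $i,u,v\in A$ and $u\ne v$, with the following properties.*

1. *The difference $F_{uv}(G):=d'_v(G^{u\to v})-d'_v(G^{u\to u})$ is $\approx T_{uv}$ when $g(v)\ne u$, and $\approx M_{uv}$ when $g(v)=u$.*
2. *With $F_{i,g(i)}=0$ for an idle call,*
$$d'_i(G)\approx\beta_i+\sum_{u\ne i:\,g(u)=i}T_{ui}-F_{i,g(i)}(G).$$
3. *$\beta_i\gtrsim0$, $\ \beta(A)\approx1$, $\ -\beta_v\lesssim T_{uv}\lesssim\beta_u$, and $|M_{uv}|\lesssim\beta_u+\beta_v$.*

*Proof.* We first show that a call affects only the stakes of its endpoints:
$$d'_i(G^{u\to v})\approx d'_i(G^{u\to u})\qquad(i\notin\{u,v\}). \tag{5}$$
Take a uniform $S$ of size $k_0$, conditioned on $u,v\in S$ and $i\notin S$. The call appears in neither $\pi_{r+1}(S)$ nor $\pi_{r+1}(S\cup i)$, and it affects no other message of the round. By Lemma 10, $d'_i\approx X_{r+1}(S\cup i)-X_{r+1}(S)$, which proves (5). Since the stakes sum to $\approx1$, we also get
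$$F_{uv}(G)\approx d'_u(G^{u\to u})-d'_u(G^{u\to v}). \tag{6}$$

We use the following hybrid argument. Suppose that, under a product law of the calls, redrawing any one call changes a quantity negligibly. Redrawing all calls in turn shows that the quantity is $\approx$ its conditional mean given $\omega$. Each redraw can be done by first making the call idle and then giving it its new target.

*Part 1.* The quantity $F_{uv}$ does not depend on $g(u)$. Consider adding or removing a call $x\to y$ with $x\ne u$. If $v\notin\{x,y\}$, then $F_{uv}$ changes negligibly by its definition and (5). If $u\notin\{x,y\}$, the same follows from (6) and (5). The only remaining call is $v\to u$. So the hybrid argument applies given $g(v)\ne u$, and also given $g(v)=u$. Let $T_{uv}$ and $M_{uv}$ be the respective conditional means.

*Part 2.* Let $\beta_i=\mathbf E[d'_i(G)\mid\omega,\ i\text{ isolated}]$. By (5) and the hybrid argument, $d'_i\approx\beta_i$ when $i$ is isolated.

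Start from a uniform $G$ and set $g(i)=i$. By (6), this adds $F_{i,g(i)}(G)$ to $d'_i$. Next go through the agents $u\ne i$ in order. If $u$ calls $i$, redirect its call to a uniform target other than $i$. By Part 1 and (5), this subtracts $T_{ui}$. Every intermediate law has density $O(n)$, and at the end $i$ is isolated.

*Part 3.* Lemma 10 gives $\beta_i\gtrsim0$. With probability at least $1/2$, independently of $\omega$, no two agents call each other. On this event the transfers cancel when Part 2 is summed over $i$. So $\beta(A)\approx1$.

Now isolate $u$ and $v$, and then add calls between them. By (6), their stakes keep the sum $\approx\beta_u+\beta_v$, and each remains $\gtrsim0$. With only the call $u\to v$, the stakes are $\approx\beta_u-T_{uv}$ and $\approx\beta_v+T_{uv}$, which bounds $T_{uv}$. Finally, $M_{uv}$ is $\approx$ a difference of two such stakes of $v$, which gives the last bound. ∎

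So far we have used only $\tau>\eta$. The threshold enters in the next lemma: above it, an admissible coalition can compute $\beta_i$ one round early.

**Lemma 12.** *Let $u\ne j$ be active agents and let $x\in[n]$. If $Z$ is any of the variables $d_i$ or $\beta_i$, for $i\in A$, then*
$$\mathbf E\big[Z\,\big(d'_j(G^{u\to x})-d_j\big)\big]\approx0. \tag{7}$$

*Proof.* We begin with a sufficient condition. Choose a set $S$ using auxiliary randomness independent of the execution, so that:

- $u\in S$ and $j\notin S$;
- $h\le|S|<t$, except with exponentially small probability;
- the law of $S$ has density $n^{O(1)}$ with respect to a permutation-invariant law on subsets of $A$.

We claim that (7) holds for every bounded $Z$ determined by the auxiliary randomness and the states of $S$ after round $r$.

Fix the auxiliary randomness. For $\rho\in\{r,r+1\}$, the variable $Z'=Z\mathbf 1_{g(u)=x}$ is determined by $V_\rho(S)$, and also by $V_\rho(S\cup j)$. Here we use that a view includes the future calls of its owners. Apply Lemma 9 to both sets, average over the auxiliary randomness, and then apply Lemma 10:
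$$\mathbf E[Z'\mathbf 1_{W=j}]\approx\mathbf E\big[Z'\big(X_\rho(S\cup j)-X_\rho(S)\big)\big]\approx\mathbf E[Z'd_j^{(\rho)}].$$
The left side does not depend on $\rho$. Subtracting the two cases and multiplying by $n$ proves the claim. In particular, (7) holds for $Z=1$.

*The case $Z=d_i$, $i\ne j$.* Take $S$ uniform of size $k_0$, conditioned on $u,i\in S$ and $j\notin S$. Then $d_i\approx X_r(S)-X_r(S\setminus i)$, and the states of $S$ determine the right side.

*The case $Z=\beta_i$, $i\ne j$.* Draw auxiliary uniform calls $G^*$ and a uniform set $H\subseteq A$ of size $h+1$. In case (a), let $S$ consist of $H$ and the active agents that $H$ calls in $G^*$. In case (b), also include the agents that call into $H$. The law of $S$ is permutation-invariant, and
$$\frac{\mathbf E|\bar S|}{n}=\begin{cases}\tau e^{-\eta}+o(1)&\text{in case (a)},\\ \tau(1-\eta)e^{-\eta}+o(1)&\text{in case (b)}.\end{cases}$$
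By hypothesis, this exceeds $\eta$ by a constant. Changing one call changes $|S|$ by at most $1$. By the bounded differences inequality, $h<|S|<t$ except with probability $e^{-\Omega(n)}$.

Now condition on $u,i\in H$, on $j\notin H$, and on both $i$ and $j$ being isolated in $G^*$. This event has probability $\Omega(n^{-2})$ and implies $j\notin S$. So $S$ meets the three requirements. By Lemmas 10 and 11,
$$\beta_i\approx d'_i(G^*)\approx X_{r+1}(H)-X_{r+1}(H\setminus i),$$
where the right side is evaluated on $(\omega,G^*)$.

That expression depends only on communication involving $H$. All such communication is determined by $G^*$ and the states of $S$ after round $r$. In case (a), the states of outside callers are not needed, because every agent pulls and requests have no content. So the sufficient condition applies.

*The case $i=j$.* Use $d_j\approx1-\sum_{i\ne j}d_i$ and $\beta_j\approx1-\sum_{i\ne j}\beta_i$. ∎

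### 4.3 Proof of Theorem 8

For a random vector $Y$, write $\|Y\|^2=\sum_i\mathbf EY_i^2$. Let $Q_r=\|d^{(r)}\|^2$.

**Claim 3.** *$\sum_{u\ne v}\mathbf EM_{uv}^2\lesssim4n$ and $\sum_{u\ne v}\mathbf ET_{uv}^2\lesssim5$.*

By Lemma 11(3), $\sum_{u\ne v}(\beta_u+\beta_v)^2\lesssim4(n-1)$. This gives the first bound.

For the second, apply Lemma 12 with $j=v$ and $Z=\beta_u-\beta_v$. Take $x=v$ and $x=u$, and subtract. This gives $\mathbf E[(\beta_u-\beta_v)F_{uv}(G)]\approx0$. Since $g(v)=u$ with probability $1/n$,
$$\mathbf E[(\beta_u-\beta_v)T_{uv}]\approx-\frac{\mathbf E[(\beta_u-\beta_v)M_{uv}]}{n-1}\lesssim\frac{\mathbf E(\beta_u+\beta_v)^2}{n-1}.$$
Moreover, $(\beta_u-T_{uv})(\beta_v+T_{uv})\gtrsim0$, that is,
$$T_{uv}^2\lesssim\beta_u\beta_v+(\beta_u-\beta_v)T_{uv}.$$
Taking expectations and summing over $u\ne v$ gives the bound $1+4$, as claimed.

**Claim 4.** *$Q_{r+1}-Q_r\lesssim38/n$.*

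Given that $u$ calls $i$, the expected number of callers of $i$ is at most $2$. By Cauchy–Schwarz and Claim 3,
$$\sum_i\mathbf E\Big(\sum_{u\ne i:\,g(u)=i}T_{ui}\Big)^2\le\frac2n\sum_{u\ne i}\mathbf ET_{ui}^2\lesssim\frac{10}n .$$
Similarly,
$$\sum_i\mathbf EF_{i,g(i)}(G)^2\lesssim\frac1n\sum_{u\ne v}\mathbf ET_{uv}^2+\frac1{n^2}\sum_{u\ne v}\mathbf EM_{uv}^2\lesssim\frac9n .$$
Lemma 11(2) now gives $\|d'-\beta\|^2\lesssim38/n$.

Averaging (7) over $x$ shows that $d'-d$ is orthogonal to both $d$ and $\beta$, up to negligible terms. Therefore
$$Q_{r+1}-Q_r\approx\|d'-d\|^2\le\|d'-d\|^2+\|d-\beta\|^2\approx\|d'-\beta\|^2\lesssim\frac{38}n,$$
which proves the claim.

It remains to compare the two ends of the execution. At the start, $d_i^{(0)}=\Pr[W=i]\approx1/N$, so $Q_0\approx1/N$.

At the end, $V_R(S)$ determines the output of a member of $S$, and this output equals $W$ except with probability $\varepsilon$. Lemma 9 gives $X_R(S)\approx\mathbf 1_{W\in S}$ for balanced $S$. Hence $d_i^{(R)}\approx\mathbf 1_{W=i}$ and $Q_R\approx1$.

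Summing Claim 4 over the $R<n/40$ rounds gives
$$1\le\frac1N+\frac{38}{40}+O(n^{\kappa-c_0/\kappa})$$
for an absolute constant $\kappa$. With $c_0>\kappa^2$ and $n$ large, this is a contradiction. ∎

## 5 Conclusions

The $o(n/\log n)$ coalition bound of [7] can be raised to a linear one at no asymptotic cost in time, message size or memory, using only random pulls. For uniform PULL with at least $n$ colors and error $n^{-c}$, where $c\ge c_0$, the curve $\tau=\eta e^\eta$ separates $O(\log n)$ rounds from $\Omega(n)$ rounds. Without faults, the threshold is the root $\tau^*=0.5989\ldots$ of $\tau=(1-\tau)e^{1-\tau}$. It lies strictly between the thresholds $1/2$ and $1$ for leader election with asynchronous and synchronous all-to-all communication.

Two questions remain open. First, for uniform protocols that also push, our bounds place the fault-free threshold between $0.598$ and $0.674$, and we do not know whether pushes help. Second, we do not know whether the lower bound persists with a constant number of colors, with error larger than $n^{-c_0}$, or for coalitions that cannot confer outside the network.
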